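# Approximating the Bayes Risk within 1+ε by Quasi-Polynomial Lattice Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

The lattice recursion of Xu, Povey, Mangu and Zhu computes an upper bound on the Bayes Risk of a hypothesis, that is, on its expected unit-cost edit distance. Their theorem does not say how loose the bound can be. We show that any acyclic lattice with $M$ arcs can be converted deterministically into an equivalent lattice on which the same recursion is accurate to a factor $1+\varepsilon$, for all hypotheses at once. The size and construction time are $\exp(O(\varepsilon^{-2}\log^9M))$. To our knowledge this is the first deterministic quasi-polynomial approximation scheme for the Bayes Risk on general lattices. For this recursion, over an unrestricted vocabulary, we prove that polynomial size cannot give the same guarantee and that the power $\varepsilon^{-2}$ cannot be lowered. We also obtain a deterministic decoder, with the same time bound, whose risk is within a factor $2+\varepsilon$ of the global minimum.

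*Keywords:* Minimum Bayes Risk Decoding, Edit Distance, Lattice Expansion

## 1. Introduction

A Minimum Bayes Risk (MBR) decoder is given a lattice $\mathcal L$ of alternative transcriptions. It seeks a word sequence $R$ with a small value of

$$L(\mathcal L,R)=\sum_W P(W\mid\mathcal L)\,L(W,R),\tag{1}$$

where $L(W,R)$ is the Levenshtein distance. The sum may have exponentially many terms, so even evaluating it is a problem.

Xu, Povey, Mangu and Zhu [20] replace (1) by a quantity $\hat L(\mathcal L,R)$ that takes one pass over the lattice to compute. Their main theorem identifies $\hat L$ as a minimum over a restricted class of alignments, which gives $\hat L\ge L$. The bound is exact if all paths are listed separately, at exponential cost. They study partial expansions of the lattice experimentally.

Here we ask how much expansion is needed in the worst case. For any acyclic lattice with $M$ arcs and any $0<\varepsilon\le1$, we construct a lattice $\mathcal E$ with the same distribution of word sequences, such that

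$$L(\mathcal L,R)\le\hat L(\mathcal E,R)\le(1+\varepsilon)L(\mathcal L,R)\qquad\text{for every }R.\tag{2}$$

Its size is $\exp(O(\varepsilon^{-2}\log^9M))$. Conversely, for every $\gamma>0$ there is a constant $\varepsilon>0$ for which some lattices need size $\exp(\log^{2-\gamma}M)$.

Section 2 reviews earlier work and Section 3 outlines our approach. Sections 4 and 5 give notation for edit distance and lattices, and Section 6 gives the recursions. Section 7 constructs the expansion, Section 8 describes the decoder, and Section 9 concludes. We prove (2) in Appendix A, the decoding guarantee in Appendix B, and the lower bounds in Appendix C.

## 2. Methods for Computing the Bayes Risk

Stolcke et al. [17] evaluated (1) on N-best lists. Lattice-based decoders followed [5, 11], and then the recursion of [20].

A small example shows how that recursion loses accuracy. Let $R=(\mathtt A,\mathtt B)$. Let the lattice produce $(\mathtt B)$ or $(\mathtt B,\mathtt A,\mathtt B)$ with equal probability, with the first arc shared. Both sentences are at distance 1 from $R$. In the orientation of Section 6, the recursion must align the first word without knowing which sentence it begins. Each of its three choices has expected total cost 2.

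Exact methods based on weighted automata were developed by Mohri [14], Heigold et al. [7], and van Dalen and Gales [18]. They can take exponential time. Calvo-Zaragoza et al. [3] give another exact method, also exponential in the worst case, and a randomized polynomial-time approximation scheme. Shannon [16] uses sampling for training. Sampling is fast, but its estimates carry a probability of failure and are not guaranteed upper bounds.

One can also compose the lattice with a deterministic streaming algorithm for the distance to a fixed string. The constant-factor algorithm of [4] uses about $n^\delta$ bits for strings of length $n$, so the resulting state bound is exponential in a power of $n$. The recent approximation schemes [12, 15] are randomized and compare two explicit strings. We know of no earlier deterministic quasi-polynomial method that approximates (1) within a constant factor on all lattices.

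## 3. Our Method

The recursion loses accuracy because it commits to an alignment before seeing the rest of the path. We let each node record a few nodes that the path will visit later, which we call *checkpoints*. They are dense in the near future and become geometrically sparser further away.

Given the checkpoints, the pieces of path between them are independent. The cost of aligning a stretch made of many pieces is therefore concentrated, and little is lost by splitting that stretch according to expected costs. We make such a split at every scale. No mixing or independence assumption on the original lattice is needed.

Checkpoints spaced by word count would give an error bound proportional to the sentence length, which may be far larger than the risk. We instead space them by the number of *errors* against a pilot hypothesis. The expected number of these errors is within a polylogarithmic factor of the minimum risk, and this makes the guarantee multiplicative.

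Several ingredients are borrowed. Recursive splitting of alignments goes back to Hirschberg [8] and is used for approximation in [1]. We use McDiarmid's inequality [13] and the theorem of Bubeck et al. [2] on metrical task systems. The decoder derandomizes the classical factor-2 argument for medians (see [6]). The lower bounds draw on the use of linear codes and cyclic shifts in [9, 1], and on standard one-way communication arguments for the Index and Gap-Hamming problems [10, 19].

## 4. Levenshtein edit distance

We write $A(i,j]$ for the words in positions $i+1,\dots,j$ of $A$. An *alignment* of $A$ and $B$ is a path from $(0,0)$ to $(|A|,|B|)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. A diagonal step pairing equal words is a *match* and is free. Every other step costs 1. The least total cost is $L(A,B)$. It is a metric and is subadditive under concatenation.

If $|A|=|B|$, then

$$L(A(i,j],B(i,j])\le2L(A,B).\tag{3}$$

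To see this, take an optimal alignment, of cost $d$. It has equally many insertions and deletions, so it stays within $d/2$ of the diagonal. It aligns $A(i,j]$, at cost at most $d$, to an interval of $B$ whose ends are within $d/2$ of $i$ and $j$. Correcting the ends costs at most $d$.

## 5. Lattices

A lattice is a finite acyclic graph with one start node and one end node, in which every node lies on a complete path. Each arc $a$ has a head $\mathrm e(a)$, a positive rational probability $p(a)$, and a label $w(a)$ that is a word or is null. The probabilities of the arcs $\mathrm{post}(x)$ leaving any non-final node $x$ sum to one. Arbitrary positive likelihoods can be normalized in this way without changing the distribution of paths.

We write $W$ for the word sequence of a random path. Two lattices are *equivalent* if they give $W$ the same distribution. The input lattice has at most $M$ arcs, with $M\ge2$, so $|W|\le M$. We put $L^*=\min_RL(\mathcal L,R)$, with the minimum over all word sequences. We use $\log$ for base 2 and $\ln$ for base $e$, and we measure time in arithmetic operations.

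## 6. Edit distance calculation on lattices

### 6.1. A lattice and a word sequence

Put $V(x,q)=|R|-q$ at the end node, and elsewhere

$$V(x,q)=\sum_{a\in\mathrm{post}(x)}p(a)\min_{q\le q'\le|R|}\big\{L(w(a),R(q,q'])+V(\mathrm e(a),q')\big\}.\tag{4}$$

Define $\hat L(\mathcal L,R)=V(\text{start},0)$.

Theorem 1 of [20] states that their value, with their tie-breaking constant $\delta$ set to zero, is the least expected cost over all maps $(a,q)\mapsto q'$. Equation (4) computes this minimum with time reversed. Our results therefore apply to their algorithm with $\delta=0$, after reversing all lattices and sequences.

### 6.2. Two lattices

Let $Z_i$ be the arc carrying word $i+1$ of a random path, with $Z_i=\bot$ if $i\ge|W|$. These arcs form a Markov chain. Write $z^+$ for the random successor of $z$. For independent paths in two lattices, put $U(\bot,\bot)=0$ and

$$U(z,z')=\min\left\{\begin{array}{l}1+\mathbb E\,U(z^+,z')\\ 1+\mathbb E\,U(z,z'^+)\\ L(w(z),w(z'))+\mathbb E\,U(z^+,z'^+)\end{array}\right\},\tag{5}$$

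omitting options that advance $\bot$. Define $U(\mathcal L,\mathcal L')=\mathbb E\,U(Z_0,Z_0')$.

## 7. Lattice expansion

The expansion has two parameters: a pilot sequence $R_0$ with $|R_0|\le M$, and a power of two $k\ge2$.

### 7.1. Counting errors

Solve (4) for $R_0$ and fix the minimizing choices. Make a node for each reachable pair $(x,q)$.

Suppose arc $a$ takes $q$ to $q'$. Fix an optimal alignment of $w(a)$ with $R_0(q,q']$. Join $(x,q)$ to $(\mathrm e(a),q')$ by a new chain with one arc per alignment step, followed by a null arc. The step that consumes $w(a)$, if any, carries that word, and the other arcs are null. The first arc has probability $p(a)$ and the others have probability 1. Similarly, join each pair $(\text{end},q)$ to a common terminal node by a chain that skips the rest of $R_0$.

Every node $y$ now has a position $\pi(y)$ in $R_0$. An arc whose step costs 1 is a *tick*. The head of a tick has no other incoming arc. The number $T$ of ticks on a random path satisfies

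$$T\le2M,\qquad\mathbb E\,T=\hat L(\mathcal L,R_0).\tag{6}$$

Next, split each node according to the number of words so far, the number of ticks so far, and $T$. Draw $T$ on a new initial null arc, and condition the later probabilities on it. Join the copies of the terminal node to a new end node by null arcs. The result is equivalent to $\mathcal L$ and has size $M^{O(1)}$.

Let $X_0$ be the node after the initial arc. Let $X_t$ be the head of the $t$-th tick for $1\le t\le T$, and the copy of the terminal node visited for $t>T$. Let $\lambda_t$ be the word count stored in $X_t$. We use three properties.

- **(P1)** Given the $X_t$ at a fixed set of times that includes 0, the pieces of path between consecutive ones are independent. The law of each piece depends only on its two ends.
- **(P2)** The piece from $X_t$ to $X_{t'}$ has $\lambda_{t'}-\lambda_t$ words. It is within distance $t'-t$ of $R_0(\pi(X_t),\pi(X_{t'})]$.
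- **(P3)** The nodes $X_t$ and $X_{t+1}$ determine the words between them.

Property (P1) holds because the conditioning only requires the path to visit given nodes. Property (P2) holds because the piece has at most $t'-t$ ticks. For (P3), the piece copies $R_0$ except for at most one final tick, which is identified by its head.

### 7.2. Adding checkpoints

Let $H=\lceil\log(2M+1)\rceil$, so that $T<2^H$. For $0\le j\le H$, a *level-$j$ interval* is $[u,u+2^j]\subseteq[0,2^H]$ with $u$ a multiple of $2^j$. Its *grid* consists of the multiples of $m_j=\max(1,2^j/k)$ in it.

Let $K_t$ be the set of times $\tau>t$ that lie in the grid of some such interval with $u\le t<u+2^j$. Then

$$|K_t|\le k(H+1),\qquad K_{t-1}\setminus\{t\}\subseteq K_t.\tag{7}$$

Annotate each node $y$ of the random path, other than the start and end, with $(X_\tau)_{\tau\in K_t}$, where $t$ is the tick count at $y$.

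By (7), every checkpoint announced earlier has either been reached or is still in the annotation. The annotated history thus consists of the path up to $y$ and the current annotation. Given these, the law of the remaining path depends only on $y$ and its annotation. Hence the annotated paths are the paths of a lattice $\mathcal E$, whose arc probabilities are the corresponding conditional probabilities. This lattice is equivalent to $\mathcal L$.

The probability of visiting a given list of nodes is a product of node-to-node path sums. Each arc probability of $\mathcal E$ is a ratio of such products, with one arc specified in the numerator. The size and construction time of $\mathcal E$ are therefore

$$M^{O(kH)}=\exp(O(k\log^2M)).\tag{8}$$

## 8. Word sequence optimization

### 8.1. Optimization algorithm

The decoder starts from a crude pilot. Pad $W$ with nulls to length $M$, take the most probable symbol in each position, and remove the nulls. The required marginals come from a forward-backward pass that also counts words.

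It then repeats the following steps $O(\log M)$ times.

1. Build $\mathcal E$ from the current pilot.
2. Solve (5) for two copies of $\mathcal E$, and fix the minimizing choices.
3. Fix $Z_0',Z_1',\dots$ in turn, each time minimizing the conditional expected cost under those choices.
4. Take the resulting word sequence as the new pilot.

Appendix B shows that the final pilot has risk at most $(2+\varepsilon)L^*$.

The iterative update of [20] can also be run on a lattice satisfying (2). By their Theorem 2, it never increases $\hat L$. With $\delta=0$, the true risk of each iterate is then at most $1+\varepsilon$ times that of every earlier iterate.

### 8.2. System combination

Join several normalized lattices in parallel, using initial null arcs whose probabilities are the system weights. The risk of the resulting lattice is the weighted average of the individual risks. All our guarantees apply to it.

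## 9. Conclusions

A quasi-polynomial expansion turns the one-sided bound of [20] into a $(1+\varepsilon)$-approximation for every hypothesis. For small fixed $\varepsilon$, no polynomial expansion does so in general. The power of $\log M$ in the exponent remains open between $2-\gamma$ and 9, and our construction is too large for practical use.

The lower bounds concern this recursion on one lattice that serves all hypotheses. They do not exclude a deterministic polynomial-time scheme of another kind.

## Appendix A. Bound for the expanded lattice

**Theorem 1.** *Given a lattice $\mathcal L$ with at most $M$ arcs and $0<\varepsilon\le1$, one can deterministically construct, in time $\exp(O(\varepsilon^{-2}\log^9M))$, an equivalent lattice $\mathcal E$ such that for every word sequence $R$,*

$$L(\mathcal L,R)\le\hat L(\mathcal E,R)\le(1+\varepsilon)L(\mathcal L,R).$$

The same proof gives:

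**Corollary 1.** *Let $W$ and $W'$ be drawn independently from two lattices with at most $M$ arcs each. Then $\mathbb E\,L(W,W')$ can be approximated deterministically within a factor $1+\varepsilon$ in the same time.*

We first interpret the recursions. An *online rule* for $\mathcal L$ and $R$ sees the path one arc at a time, starting with $q=0$. After seeing $a$, it moves to some $q'\ge q$ and pays $L(w(a),R(q,q'])$. At the end it pays $|R|-q$. It may use the whole history and independent randomness.

An online rule for two lattices builds an alignment step by step. At the point $(i,i')$ it has seen the two paths through the arcs $Z_i$ and $Z'_{i'}$. The value $\bot$ means that it has seen the whole path.

**Lemma 1.** *The values $\hat L$ and $U$ are the least expected costs of online rules of the two kinds. In particular, both are upper bounds on the expected edit distance. Also $\hat L(\mathcal L,R)\le U(\mathcal L,R)$, where $R$ is regarded as a single path.*

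*Proof.* Given the history, the unseen part of each path has a law that depends only on its current node. Backward induction shows that every rule has expected remaining cost at least $V$, or $U$, and that the minimizing choices attain it. Every rule produces an alignment, so its cost is at least the edit distance. For the last claim, group the steps of a two-lattice rule by the word of $W$ currently being read. This gives a rule of the first kind with no greater cost. □

**Lemma 2.** *There is an absolute constant $C$ such that*

$$\hat L(\mathcal L,R)\le C\log^2(M+|R|)\,L(\mathcal L,R).$$

*Proof.* In a metrical task system, an algorithm repeatedly sees a nonnegative cost function on a metric space and then moves. It pays the distance moved plus the cost at its new point. Bubeck et al. [2] prove that every $N$-point metric has a randomized online algorithm with expected cost at most $\Lambda\cdot\mathrm{opt}+\beta$. Here $\mathrm{opt}$ is the offline optimum, $\Lambda=O(\log^2N)$, and $\beta$ does not depend on the task sequence.

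Use the integers from $-M$ to $|R|$, starting at 0. A sentence $W=(w_1,\dots,w_n)$ defines an *episode* of $n+1$ tasks. For $i\le n$, put $c_i(s)=0$ if position $i+s$ of $R$ exists and holds $w_i$, and $c_i(s)=1$ otherwise. The last task is $c_{n+1}(s)=|s|$.

An offline algorithm can follow the offsets of the matches in an optimal alignment and then return to 0. Its movement cost and its task cost are each at most $L(W,R)$.

Conversely, suppose $s_1,\dots,s_n$ are chosen online. Put $s_0=0$ and

$$\Gamma=\sum_{i=1}^n\big(c_i(s_i)+|s_i-s_{i-1}|\big).$$

Call $i$ a *record* if $i+s_i>h+s_h$ for all $0\le h<i$. Match $w_i$ to position $i+s_i$ when $i$ is a record and $c_i(s_i)=0$. Otherwise do not advance in $R$. This is an online rule.

Let $g_i=\max_{h\le i}(h+s_h)-(i+s_i)\ge0$. The quantity $g_{i-1}-g_i+|s_i-s_{i-1}|$ is nonnegative at records and at least 1 elsewhere. Summing shows that there are at most $\sum_i|s_i-s_{i-1}|$ non-records. So the number $u$ of unmatched words is at most $\Gamma$, and the rule costs

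$$2u+|R|-n\le2\Gamma+L(W,R).$$

Now run the algorithm of [2] on $J$ independent episodes. The last task of each episode pays for resetting $s_0$ to 0 in the next. Hence the values of $\Gamma$ sum to at most the algorithm's total cost. Within an episode, the earlier episodes are independent randomness, so Lemma 1 applies and gives

$$J\hat L\le2(2\Lambda JL+\beta)+JL.$$

Letting $J\to\infty$ gives $\hat L\le(4\Lambda+1)L$. □

**Lemma 3.** *Let $\mathcal E$ and $\mathcal E'$ be expansions from Section 7 with the same $M$ and $k$, and with tick counts $T$ and $T'$. Alternatively, let $\mathcal E'$ be a single path of any length, with $T'=0$. If all sentences have length at most $n$, then*

$$U(\mathcal E,\mathcal E')\le\mathbb E\,L(W,W')+68H\sqrt{\frac{\ln(n+1)}{k}}\;\mathbb E(T+T').\tag{A.1}$$

*Proof.* We construct an online rule. Primes refer to the second lattice. For a single path, take $X'_t$ to be its end for all $t\ge1$.

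Condition on $T$ and $T'$, which are revealed at the start. Let $h\ge0$ be least with $2^h>\max(T,T')$. Let $\mathcal G_j$ be the information in all $X_t$ and $X'_t$ with $t$ a multiple of $m_j$. This information grows as $j$ decreases.

*A) Construction.* A pair of level-$j$ intervals defines a *cell*

$$[\lambda_u,\lambda_{u+2^j}]\times[\lambda'_{u'},\lambda'_{u'+2^j}].$$

For $j=h,\dots,0$ we build a monotone chain of integer points from $(0,0)$ to $(|W|,|W'|)$. A *link* is a pair of consecutive points, and its cost is the edit distance between the two intervals of words that it spans. Each link is assigned a level-$j$ cell containing it. The chain and the assignment will be determined by $\mathcal G_j$. At level $h$ there is one link, of cost $L(W,W')$.

Consider a link at level $j\ge1$. Its cell has two midlines, at first coordinate $\lambda_{u+2^{j-1}}$ and at second coordinate $\lambda'_{u'+2^{j-1}}$. Both are determined by $\mathcal G_j$. A midline *crosses* the link if the ends of the link lie strictly on opposite sides of it.

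A *refinement* inserts one integer point on each crossing midline, keeping the chain monotone. The inserted points may coincide. This gives at most three links. Each lies in one of the four subcells, and we assign it one by a fixed convention. There are at most $(n+1)^2$ refinements.

Let $F_\phi$ be the total cost of the links of refinement $\phi$. An optimal alignment of the original link meets every crossing midline at an integer point. Together with subadditivity, this shows that the cost of the original link is $\min_\phi F_\phi$. We choose the refinement that minimizes $\mathbb E[F_\phi\mid\mathcal G_j]$, breaking ties in a fixed order. At level 0 we align each link optimally.

There are $2^{h-j}$ level-$j$ midlines in each direction, and each crosses at most one link of a monotone chain. By induction, the level-$j$ chain has at most $2^{h-j+1}-1$ links.

*B) The rule is online.* Process the links depth first, from left to right. When work on a link begins, the rule is at its first point $(i,i')$, and $\lambda_u\le i$. The rule has therefore seen the first path at least as far as $X_u$.

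If $u\le T$, the annotation at $X_u$ reveals the rest of the grid of $[u,u+2^j]$. If $u>T$, the whole path has been seen. The same holds for the second path. By (P1), these two grids suffice to compute each $\mathbb E[F_\phi\mid\mathcal G_j]$. At level 0 they determine the words themselves, by (P3).

*C) Cost.* Fix a link at level $j\ge1$ and condition on $\mathcal G_j$. If $m_j=1$, then (P3) determines every $F_\phi$ and refinement loses nothing.

Otherwise each $F_\phi$ is a function of $2k$ independent pieces. By (P2), two possible values of one piece have the same length and are within distance $2m_j$. By (3), changing one piece changes the cost of each new link by at most $4m_j$. It thus changes $F_\phi$ by at most $12m_j$.

We use the exponential form of the bounded differences inequality [13]. If changing the $i$-th independent argument of $F$ changes its value by at most $c_i$, then

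$$\mathbb E\,e^{\theta(\mathbb EF-F)}\le e^{\theta^2\sum_ic_i^2/8}.$$

For $N$ such functions, summing these bounds and optimizing $\theta$ gives $\mathbb E\max(\mathbb EF-F)\le\sqrt{\tfrac12\ln N\sum_ic_i^2}$. Here $\sum_ic_i^2=288km_j^2$ and $N\le(n+1)^2$. With all expectations conditional on $\mathcal G_j$,

$$\min_\phi\mathbb EF_\phi-\mathbb E\min_\phi F_\phi\le\mathbb E\max_\phi(\mathbb EF_\phi-F_\phi)\le17\cdot2^j\sqrt{\frac{\ln(n+1)}k}.$$

Summing over links, each level adds at most $34\cdot2^h\sqrt{\ln(n+1)/k}$ to the expected cost. There are $h\le H$ levels to refine, and $2^h\le2(T+T')$ whenever $h\ge1$. Averaging over $T$ and $T'$ and applying Lemma 1 proves (A.1). □

We now fix $k$, assuming $\varepsilon\ge1/M$. Take the least power of two $k\ge2$ with

$$68H\sqrt{\ln(2M^2+1)/k}\;C\log^2(2M)\le\varepsilon/8.$$

Then $k=O(\varepsilon^{-2}\log^7M)$, so (8) is $\exp(O(\varepsilon^{-2}\log^9M))$. Equation (6) and Lemmas 1–3 give, for any pilots of length at most $M$,

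$$\hat L(\mathcal E,R)\le L(\mathcal L,R)+\tfrac\varepsilon8L(\mathcal L,R_0)\qquad\text{if }|R|\le2M^2,\tag{A.2}$$

$$U(\mathcal E,\mathcal E')\le\mathbb E\,L(W,W')+\tfrac\varepsilon8\big(L(\mathcal L,R_0)+L(\mathcal L',R_0')\big).\tag{A.3}$$

*Proof of Theorem 1 and Corollary 1.* If $\varepsilon<1/M$, list the at most $2^M$ paths in parallel. This is within the time bound. Both recursions are then exact, because the first arc identifies the path.

Otherwise, use Theorem 2 to find a pilot with $|R_0|\le M$ and $L(\mathcal L,R_0)\le3L^*$. (The proof of that theorem uses only Lemma 1 and (A.3).) Since $L^*\le L(\mathcal L,R)$, inequality (A.2) gives the upper bound for $|R|\le2M^2$.

For longer $R$ we have $L(\mathcal L,R)\ge|R|-M\ge M/\varepsilon$. The rule that advances one position per word costs at most

$$|R|\le L(\mathcal L,R)+M\le(1+\varepsilon)L(\mathcal L,R).$$

In both cases the lower bound follows from Lemma 1.

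For the corollary, choose such a pilot for each lattice. The quantity $\mathbb E\,L(W,W')$ is at least the minimum risk of either lattice. The error in (A.3) is therefore at most $\frac{3\varepsilon}4\mathbb E\,L(W,W')$. □

## Appendix B. Proof of the decoding guarantee

**Theorem 2.** *Given a lattice with at most $M$ arcs and $0<\varepsilon\le1$, one can deterministically find, in time $\exp(O(\varepsilon^{-2}\log^9M))$, a sentence of the lattice whose risk is at most $(2+\varepsilon)L^*$.*

*Proof.* Let $R^*$ attain $L^*$. For independent sentences $W$ and $W'$ of the lattice, the triangle inequality through $R^*$ gives $\mathbb E\,L(W,W')\le2L^*$. If $\varepsilon<1/M$, it therefore suffices to try all paths. Otherwise we use the algorithm of Section 8.1.

The initial pilot has risk at most $ML^*$. Indeed, edit distance is at most the Hamming distance between the padded sequences, and the position-wise choice minimizes the expected Hamming distance. If $|R^*|\le M$, this minimum is at most $M\,P(W\ne R^*)\le ML^*$. If $|R^*|>M$, then $L^*\ge1$ and the minimum is at most $M$.

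Consider one iteration, and let $\Xi$ be the cost of the rule fixed in step 2. Then $\mathbb E\,\Xi=U(\mathcal E,\mathcal E)$, and $\Xi\ge L(W,W')$ always.

To compute $\mathbb E[\Xi\mid Z'_0,\dots,Z'_i]$, make that prefix of the second chain deterministic and evaluate (5) with the fixed choices. This takes time polynomial in the size of $\mathcal E$. At each stage of step 3, some next value does not increase the conditional expectation. After at most $M+1$ stages, $W'$ is a fixed sentence $R_1$, and the law of $W$ is unchanged. By (A.3),

$$L(\mathcal L,R_1)\le U(\mathcal E,\mathcal E)\le2L^*+\tfrac\varepsilon4L(\mathcal L,R_0).$$

After $J$ iterations the risk is at most

$$\Big(\frac2{1-\varepsilon/4}+4^{-J}M\Big)L^*\le\Big(2+\frac{2\varepsilon}3+4^{-J}M\Big)L^*.$$

Since $\varepsilon\ge1/M$, it suffices to take $J=O(\log M)$. □

## Appendix C. Lower bounds on the expansion

Call a lattice *$\varepsilon$-accurate* for $\mathcal L$ if it is equivalent to $\mathcal L$ and satisfies (2) for every $R$. It need not be obtained from $\mathcal L$ by splitting nodes. The vocabulary is unrestricted, and the remaining notation is local to this appendix.

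**Theorem 3.**

*(a) Let $c\ge2$ be an integer and $\varepsilon=2^{-c-9}$. For infinitely many $M$ there is a lattice with $M$ arcs for which every $\varepsilon$-accurate lattice has at least $\exp(\log^{2-1/c}M)$ nodes.*

*(b) Let $m\ge1$ be an integer and $\varepsilon=1/(100\sqrt m)$. There is a lattice with $O(\varepsilon^{-2})$ arcs for which every $\varepsilon$-accurate lattice has $\exp(\Omega(\varepsilon^{-2}))$ nodes.*

By (b), the power $\varepsilon^{-2}$ in Theorem 1 cannot be lowered, even at the price of a larger power of $\log M$.

Both parts use one construction, in which an early alignment choice is rewarded or penalized much later. Fix integers $H\ge1$, $b\ge12H$ and $\ell_0\ge1$, and put $\ell_j=(b+22)^j\ell_0$. Let $W_0=R_0$ be a fixed sequence of length $\ell_0$. For $1\le j\le H$, put $D=\ell_{j-1}$ and

$$\begin{aligned}W_j&=F\;{*}^2\;A\;{*}^4\;W_{j-1}^{(1)}\cdots W_{j-1}^{(b)}\;{*}^4\;X\;{*}^2\;G,\\ R_j&=F\;A\;\#\;A\;(R_{j-1})^{b+4}\;Y^-\;\#^3\;Y^+\;G.\end{aligned}$$

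The parts are as follows.

- Each of $F$, $A$ and $G$ consists of $3D$ distinct words, reserved for that part and level.
- The sequences $X$, $Y^-$ and $Y^+$ have length $D$ and use a vocabulary reserved for them at that level. Only $X$ is random.
- The fillers $*$ and $\#$ each consist of $D$ copies of a word used only for that kind of filler.
- The sequence $X$ and the $b$ copies of $W_{j-1}$ are independent.

Both sequences have length $\ell_j$. Put $W=W_H$ and $R=R_H$. A *block* $v$ is a copy of some $W_j$ in $W$ with $j\ge1$, and a *leaf* is a copy of $W_0$. We write $D_v$, $X_v$ and $Y_v^\pm$ for the data of block $v$, and put $S=\sum_vD_v$.

A match between position $t$ of $W$ and position $t+o$ of $R$ has *offset* $o$. Modulo $\ell_j$, the possible offsets in a level-$j$ block are $0$ for $F$ and $G$, and $\pm2D$ for $A$. For $X$ they lie strictly between $\sigma D$ and $3\sigma D$ when the match is in a copy of $Y^\sigma$.

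Given an alignment, let $\sigma_v$ be the sign in $\pm2D$ for the first match in the $A$ of block $v$. Take $\sigma_v=+$ if there is no such match. Put $\kappa_v(\sigma)=D_v-\mathrm{LCS}(X_v,Y_v^\sigma)$, where LCS is the length of a longest common subsequence.

**Lemma 4.** *We have*

$$L(W,R)\le\sum_v\Big(14D_v+\min_\sigma L(X_v,Y_v^\sigma)\Big)\le15S.$$

*With $\eta=36(H-1)/b$, every alignment of $W$ and $R$ costs at least*

$$\sum_v\big((14-\eta)D_v+\kappa_v(\sigma_v)\big).\tag{C.1}$$

*Proof.* For the upper bound, match $F$ and $G$ in place. Align $A$, the $b$ children and $X$ with the parts of $R_j$ displaced by $2\sigma D$. Three of the four gaps cost $4D$ and the other costs $2D$. Induction gives the claim.

For the lower bound, let $o_t$ be the offset at position $t$, with $o_0=0$ and $o_t=o_{t-1}$ when $t$ is unmatched. Gaps of lengths $g$ and $g'$ between consecutive matches, or at either end, cost at least $(g+g')/2+|g-g'|/2$. Since $|W|=|R|$, the cost is at least the total *charge*, where position $t$ is charged

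$$\mathbf 1[t\text{ is unmatched}]+\tfrac12|o_t-o_{t-1}|.$$

Put $\mu_j=\frac12-\frac{6j}b\ge0$. We claim that the charge of a copy of $W_j$ is at least $\mu_j\Delta$ plus the terms of (C.1) for the blocks within it, itself included. Here $\Delta$ is the absolute net change of offset across the copy. The case $j=0$ is clear, and the case $j=H$ proves the lemma.

For the inductive step, let $u$ count the unmatched positions in $F$, $A$, $X$ and $G$. Let $\Theta\ge\Delta$ be the total variation of the offset across the block, counting only the net change across each child. The $12D$ filler positions are always unmatched. By induction it suffices to show that

$$u+\mu_{j-1}\Theta\ge(2-\eta)D+\kappa_v(\sigma_v)+\mu_j\Delta.\tag{C.2}$$

The right side is at most $3D+\mu_j\Delta$. There are three cases.

*A) One of $F$, $A$, $G$ has no match.* Then $u\ge3D$, which suffices.

*B) $\Theta\ge\ell_j/2$.* Then $(\mu_{j-1}-\mu_j)\Theta\ge3D$, which suffices.

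*C) Neither holds.* The matches in $F$ and $G$ then all have the same offset $o$. The first match in $A$ has offset $o+2\sigma_vD$. All matches of $X$ lie in the same copy of $R_j$ as those of $F$.

If they all lie in $Y^{\sigma_v}$, then $u\ge\kappa_v(\sigma_v)$ and $\Theta\ge\Delta+4D$. Otherwise the offset also passes $o-\sigma_vD$ before returning to $o$, so $\Theta\ge\Delta+6D$. Since $\mu_{j-1}\ge\frac12-\frac\eta6$ and $\kappa_v\le D$, either alternative gives (C.2). □

The next lemma lets the hypothesis choose which of many bits of $X$ matters.

**Lemma 5.** *Let $s>c\ge1$ and $b\ge1$ be integers. Put $m=\binom sc$, $H=sm$ and $\alpha=2^{-c}$. There is a length $\ell_0\le(2b)^Hb\,2^s$ with the following property. For every multiple $D$ of $\ell_0$, there are distinct sequences $X(x)$ for $x\in\{0,1\}^m$, and sequences $Y(i,\beta)$ for $1\le i\le m$ and $\beta\in\{0,1\}$, all of length $D$, such that:*

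- *if $x_i=\beta$, then $L(X(x),Y(i,\beta))\le(1-\alpha+H/b)D$, and their LCS is at most $(\alpha+1/b)D$;*
- *if $x_i\ne\beta$, then their LCS is at most $(\alpha/2+1/b)D$.*

*Proof.* Identify the indices $i$ with the $c$-element subsets of $\{1,\dots,s\}$. In an $s\times m$ matrix over $\mathbb F_2$, call entry $(a,i)$ *marked* if $a\in i$. Let $\mathcal C$ be the space of matrices whose marked entries are zero and whose columns have even sums. Choose a basis $C_1,\dots,C_d$, where $d\le H$.

Designate one unmarked entry in each column. Let $E(x)$ hold the bits of $x$ in these entries. Let $E(i,\beta)$ hold ones in the marked entries of column $i$, and $\beta$ in its designated entry. All other entries of both matrices are zero.

Consider the coset $E(x)+E(i,\beta)+\mathcal C$. In every member, the $c$ rows belonging to $i$ are nonzero. If $x_i\ne\beta$, the unmarked entries of column $i$ have odd sum, so a further row is nonzero. If $x_i=\beta$, some member has exactly $c$ nonzero rows: in each column $i'\ne i$, move the bit $x_{i'}$ to a row in $i\setminus i'$.

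The *round* of a matrix $E$ is a sequence of $2^s$ words. It lists, in a fixed order of the subsets $J$ of rows, the pair consisting of $J$ and the restriction of $E$ to $J$. If two matrices differ in $f$ rows, their rounds agree in a fraction $2^{-f}$ of the positions and share no other words.

A *group* $\Psi_0(E)$ is the round of $E$ repeated $K\ge b$ times. Define

$$\Psi_h(E)=\big(\Psi_{h-1}(E)\,\Psi_{h-1}(E+C_h)\big)^b.$$

Put $\ell_0=(2b)^db\,2^s$ and $K=bD/\ell_0$. Take $X(x)=\Psi_d(E(x))$ and $Y(i,\beta)=\Psi_d(E(i,\beta))$. The first round of $X(x)$ determines $x$.

Adding $C_h$ to $E$ rotates each constituent $\Psi_h$ by one of its $2b$ parts. This costs at most $D/b$ edits in all. Adding any member of $\mathcal C$ therefore costs at most $HD/b$. Adding a matrix with $c$ nonzero rows costs at most $(1-\alpha)D$ substitutions. This proves the distance bound.

In a common subsequence, each boundary between groups of $Y$ is straddled by at most one round of $X$. Such rounds contain at most $D/K\le D/b$ words. Every other round has all its matches within one group. At most a fraction $\alpha$ of that round is matched, and at most $\alpha/2$ if $x_i\ne\beta$. This proves the LCS bounds. □

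*Proof of Theorem 3.* Let $\mathcal L'$ be any lattice that generates $W$, and let it have $N$ nodes. For a fixed leaf, let $Z$ be the node reached just after its first word. Given $Z$, the earlier and later parts of the path are independent.

For each block $v$ containing the leaf, the optimal online rule determines $\sigma_v$ from the earlier part, while $X_v$ belongs to the later part. Also, for independent uniform signs $\xi_1,\xi_2,\dots$, Pinsker's inequality and the chain rule for mutual information give

$$\sum_i\mathbb E\big[\mathbb E[\xi_i\mid Z]^2\big]\le2\sum_iI(\xi_i;Z)\le2\ln N.\tag{C.3}$$

*(a)* Apply Lemma 5 with $b=2^{c+10}H$, using a separate vocabulary at each level. Put $X_v=X(x^v)$ with independent uniform $x^v$. Let $R^{(i)}$ be the hypothesis that uses $Y^-=Y(i,0)$ and $Y^+=Y(i,1)$ at every level. Let $e_{v,i}$ be the probability that $\sigma_v\ne2x^v_i-1$ under the optimal rule for $R^{(i)}$.

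Since $\eta+(H+1)/b\le\alpha/16$, Lemmas 4 and 5 give

$$\hat L(\mathcal L',R^{(i)})-\mathbb E\,L(W,R^{(i)})\ge\frac\alpha2\sum_vD_ve_{v,i}-\frac\alpha{16}S.\tag{C.4}$$

Suppose $\ln N\le Hm/8$, and fix a leaf. For each of the $H$ blocks containing it, conditional independence gives

$$e_{v,i}\ge\tfrac12\big(1-\mathbb E\,\big|\mathbb E[2x^v_i-1\mid Z]\big|\big).$$

By (C.3) and the Cauchy–Schwarz inequality, the average of $e_{v,i}$ over these blocks and all $i$ is at least $1/4$.

Share the weight $D_v$ of each level-$j$ block equally among its $b^j$ leaves. Each share equals $(\ell_0/b)(1+22/b)^{j-1}$, so all shares are within a factor $1.1$ of each other. Summing over leaves, the average over $i$ of $\sum_vD_ve_{v,i}$ is at least $S/5$.

For some $i$, the gap (C.4) is therefore at least $3\alpha S/80$. The risk is at most $15S$, and $3\alpha S/80>15\varepsilon S$. So $\mathcal L'$ is not $\varepsilon$-accurate.

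It remains to compare sizes. Placing the alternatives for each $X_v$ in parallel gives a lattice for $W$ with $\ell_H\le M\le2^m\ell_H$ arcs. For fixed $c$ and growing $s$,

$$\log M=O(H\log H),\qquad Hm=\Omega\big(H^{2-1/(c+1)}\big).$$

Thus $Hm/8\ge\log^{2-1/c}M$ for all large $s$.

*(b)* Take $H=1$, $b=12$ and $\ell_0=m$, so that $\eta=0$. For uniform $x\in\{\pm1\}^m$, let the $t$-th word of $X$ be the pair $(t,x_t)$. A lattice with $35m$ arcs generates $W$. For $y\in\{\pm1\}^m$, form a hypothesis by letting the $t$-th word of $Y^\sigma$ be $(t,\sigma y_t)$. Then

$$L(X,Y^\sigma)\le\kappa(\sigma)=\tfrac12\big(m-\sigma\langle x,y\rangle\big).$$

By Lemma 4, $\hat L$ exceeds the risk by at least $\frac12\mathbb E\big(|\langle x,y\rangle|-\sigma\langle x,y\rangle\big)$, where $\sigma$ is the sign chosen by the optimal rule.

Average over uniform $y$. The second moment of $\langle x,y\rangle$ is $m$ and the fourth is at most $3m^2$, so Hölder's inequality gives $\mathbb E|\langle x,y\rangle|\ge\sqrt{m/3}$. Conditional independence and (C.3) give

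$$\mathbb E\,\sigma\langle x,y\rangle\le\mathbb E\big|\langle\mathbb E[x\mid Z],y\rangle\big|\le\sqrt{2\ln N}.$$

If $\ln N\le m/32$, then some $y$ has a gap of at least $\frac12\big(3^{-1/2}-\frac14\big)\sqrt m>15\varepsilon m$. Its risk is at most $15m$, so $\mathcal L'$ is not $\varepsilon$-accurate. □
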